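# Estimating distance to linearity under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under which distributions can the loss of linear regression be estimated from a few chosen labels? We answer this question for every known distribution on $n$ features, when the loss must be estimable for every linear submodel.

Let $\kappa$ be the least number for which the feature vector is a sum of a $\sqrt\kappa$-subgaussian part, a part of root-mean-square length at most $\kappa$, and a remainder that is small in every direction. Our main result is that the nonadaptive query complexity is $\kappa$, up to logarithmic factors and polynomial changes in the accuracy. Adaptive queries can reduce it to about $\sqrt\kappa$ but no further.

Under a mild balance condition on the features, we deduce that the query complexity is independent of $n$ if and only if the distribution is close to subgaussian. These are also exactly the distributions under which the optimal predictor can be evaluated at a random point from a constant number of labels. For subgaussian features $O(1/\epsilon^2)$ queries give accuracy $\epsilon$. This removes the polylogarithmic factor from the bound of Bogdanov and Taschin for the Boolean cube.

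## 1 Introduction

Fitting a least-squares predictor on $n$ features takes on the order of $n$ labels, even if the learner chooses which points to label [11]. Its loss can be estimated from $O(\sqrt n)$ random examples [13, 16]. Bogdanov and Taschin [9] showed that under the uniform distribution on $\{\pm1\}^n$, chosen queries remove the dependence on $n$ altogether: $O(\log^3(1/\epsilon)/\epsilon^2)$ of them give accuracy $\epsilon$. They asked whether the logarithmic factor is needed, and what happens under other distributions such as the biased cube.

Their estimator relies on the noise operator of the cube, which has no evident counterpart for a general distribution. We identify the property of a distribution that makes chosen queries useful, and prove that it is necessary.

Let $(\mathcal X,\mu)$ be a standard Borel probability space and $X\colon\mathcal X\to\mathbb R^n$, $n\ge2$, a feature map. The algorithm knows both and has query access to $f\colon\mathcal X\to[-1,1]$. After a linear change of variables the features are isotropic: $\mathbf E\,XX^\top=I$. A *submodel* is a subspace $V\subseteq\mathbb R^n$, with orthogonal projection $\Pi_V$. Its loss is

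$$\min_{v\in V}\mathbf E(f-\langle v,X\rangle)^2=\mathbf E f^2-\mathbf W_V[f],\qquad\text{where }\ \mathbf W_V[f]=|\Pi_V\hat f|^2,\quad \hat f=\mathbf E[fX].$$

The term $\mathbf Ef^2$ is easy to estimate. Let $Q_\epsilon(X)$ be the least $q\ge1$ such that for every $V$, some $q$-query algorithm estimates $\mathbf W_V[f]$ within $\epsilon$ with probability $2/3$ for every $f$. Let $Q^{\rm na}_\epsilon(X)$ be its nonadaptive version.

Quantifying over submodels is natural for model selection, and it rules out degenerate cases. If $X$ is uniform on $\{\sqrt n e_1,\dots,\sqrt ne_n\}$ then every function is linear and the full model is trivial, yet some submodel requires $\tilde\Omega(\sqrt n)$ queries.

### Our results

A random vector $S$ is *$\sigma$-subgaussian* if $\mathbf E e^{\langle\theta,S\rangle}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. A random vector $R$ is *$\epsilon$-small* if $\mathbf E|\langle\theta,R\rangle|\le\epsilon|\theta|$ for all $\theta$.

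**Definition 1.1.** $X$ is *$(\sigma,\beta,\epsilon)$-decomposable* if $X=S+B+R$ for functions on $\mathcal X$ such that $S$ is $\sigma$-subgaussian, $\mathbf E|B|^2\le\beta^2$, and $R$ is $\epsilon$-small. We write $\kappa_\epsilon(X)$ for the infimum of the $\kappa\ge2$ for which $X$ is $(\sqrt\kappa,\kappa,\epsilon)$-decomposable.

Our main result, Theorems 3.1 and 4.1, is that for every distribution and every $\epsilon\le1/2$, with $\kappa=\kappa_\epsilon(X)$ and absolute constants $c,C$,

$$Q^{\rm na}_{10\epsilon}\le \frac{C\kappa\log^2\kappa}{\epsilon^2},\qquad Q^{\rm na}_{c\epsilon^4}\ge c\epsilon^{19}\frac{\kappa}{\log n},\qquad Q_{c\epsilon^4}\ge c\epsilon^{10}\sqrt{\frac{\kappa}{\log n}}. \tag{1}$$

The lower bounds use only $\pm1$-valued functions. The upper bound treats $S$ with correlated queries and $B$ with pairs of random samples. These are the two mechanisms of [9], and (1) says that together they are near-optimal among nonadaptive algorithms for every distribution. The square root in the adaptive bound cannot be improved (Proposition 5.2). Table 1 gives examples.

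| features | $\kappa_\epsilon$, for $\epsilon\le1/4$ |
|---|---|
| $O(1)$-subgaussian | $O(1)$ |
| log-concave, or independent with bounded fourth moments | $O(1/\epsilon^2)$ |
| $p$-biased cube, $1/n\le p\le1/2$ | $\tilde\Theta(\min\{1/p,\sqrt n\})$ |
| $k$-wise independent uniform bits, worst case | $\tilde\Theta(\min\{n/k,\sqrt n\})$ |
| at most $e^{\sqrt n}$ points of length $\sqrt n$ | $\Theta(\sqrt n)$ |

Table 1: The parameter in (1) for some centered isotropic distributions (Section 5).

The factor $\log n$ in (1) leaves open when the complexity is bounded. Theorem 4.2 settles this for *$\alpha$-balanced* features, meaning $\mathbf E|X|\ge\alpha\sqrt n$. Isotropic features with bounded fourth moments are $\Omega(1)$-balanced. For balanced features, dimension-free estimation, dimension-free prediction at a random point, and closeness to a subgaussian vector are all equivalent (Corollary 4.3).

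The closest earlier result comes from harmonic analysis. Pisier [19, Theorem 1.10], answering a question of Bourgain and Lewko [10], wrote the kernel $\langle X(x),X(y)\rangle$ of a subgaussian system as a kernel of bounded $L_1$ norm plus a small error. Read as a sampling scheme, this already gives a dimension-free estimator for subgaussian features. Our upper bound adds the near-optimal dependence on the parameters. Our principal contribution is the converse. Choosing labels from a pool for testing and for local prediction was studied in [5] and [4], for other function classes.

### Techniques

**Estimation.** By a theorem of van Handel [22], which strengthens Talagrand's comparison theorem, a subgaussian vector is a conditional expectation of a scaled Gaussian. This moves the problem to Gaussian space. There we restrict to a random subspace of dimension $O(1/\epsilon^2)$, in the spirit of [14], and average over all pairs of queries. We cancel higher degrees by mixing noise rates as in [9]. That device goes back to Méla [18].

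**Lower bounds.** If $X$ is not decomposable, convex separation and transport duality give a vector-valued function that correlates with $X$ but has small Gaussian width. We use it to define a Gaussian process on $\mathcal X$ and perturb the covariance by a random orthogonal matrix. The correlation makes some $\mathbf W_V$ change. The small width hides the perturbation from all small query sets at once, which matters because the algorithm knows the matrix. Rounded Gaussians and random rotations are familiar from lower bounds for Forrelation [1, 20, 8], where the domain is fixed in advance. Here the hard instance must be extracted from an arbitrary distribution.

### Extensions and future work

Our bounds count queries, and we do not know how to compute the decomposition or the Gaussian coupling efficiently in general. They concern the hardest submodel, and an individual one can be much easier. We have not optimized the powers of $\epsilon$ in the lower bounds. We also do not know whether Corollary 4.3 needs balance, or which parameter determines the adaptive complexity between $\sqrt\kappa$ and $\kappa$.

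### Organization

Section 2 collects Gaussian tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats examples.

## 2 Gaussian background

Throughout, $0<\epsilon\le1/2$, and $c,C$ are positive absolute constants that may change between occurrences. $G$ is a standard Gaussian vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Sections 3 and 4 use only $\mathbf EXX^\top\preceq I$, which gives Bessel's inequality $|\mathbf E[hX]|\le\|h\|_2$.

A square-integrable function on Gaussian space has an orthogonal Hermite expansion $F=\sum_jF_j$. It satisfies $\mathbf E\,F(\rho g+\sqrt{1-\rho^2}\,G)=\sum_j\rho^jF_j(g)$. In particular $\mathbf E\,F_i(G)F_j(G')=\mathbb 1(i=j)\rho^j\|F_j\|_2^2$ for $\rho$-correlated $G,G'$.

**Fact 2.1** ([22, Corollary 1.2]). There is a constant $C_0\ge1$ such that every $\sigma$-subgaussian $S$ has a coupling with $G$ in which $S=C_0\sigma\,\mathbf E[G\mid S]$.

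For $\phi\colon\mathcal X\to\mathbb R^n$ with $\mathcal X$ finite, the *width* of $\phi$ is $w(\phi)=\mathbf E\max_x|\langle\phi(x),G\rangle|$.

**Fact 2.2** (see [23]). If centered Gaussian processes satisfy $\|Y_s-Y_t\|_2\le\|Z_s-Z_t\|_2$ for all $s,t$, then $\mathbf E\sup Y\le\mathbf E\sup Z$ (Sudakov–Fernique). Hence $w(A\phi)\le\|A\|w(\phi)$. If $N$ is an $r\times n$ standard Gaussian matrix, then $\mathbf E\max_x|N\phi(x)|=O(w(\phi)+\sqrt r\max_x|\phi(x)|)$ (Chevet).

**Fact 2.3** ([12]). The statistical distance between $\mathcal N(0,I)$ and $\mathcal N(0,I+\Delta)$ is $O(\|\Delta\|_F)$.

## 3 Estimation from chosen queries

**Theorem 3.1.** *If $X$ is $(\sigma,\beta,\epsilon)$-decomposable with $\sigma,\beta\ge1$, then $Q^{\rm na}_{10\epsilon}(X)=O\big((\sigma^2\log^2(2\sigma)+\beta)/\epsilon^2\big)$.*

The main step is an estimator for the subgaussian part.

**Proposition 3.2.** *Let $S\colon\mathcal X\to\mathbb R^n$ be $\sigma$-subgaussian with $\sigma\ge1$. Suppose $\|f\|_4\le1$ and $a=\mathbf E[fS]$ has length at most 3. Algorithm 1 makes $O(\sigma^2\log^2(2\sigma)/\epsilon^2)$ nonadaptive queries and estimates $|a|^2$ within $\epsilon$ with probability $5/6$.*

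On the uniform cube we can take $S=X$. The resulting bound $O(1/\epsilon^2)$ holds under the 4-norm assumption of [9] and matches the lower bound there.

Put $K=C_0\sigma$. Take the coupling of Fact 2.1 and make $x\sim\mu$ and $G$ conditionally independent given $S(x)$. Then $S(x)=K\,\mathbf E[G\mid x]$. To *query at $g\in\mathbb R^n$* means to sample $x$ given $G=g$ and read $f(x)$. The mean answer is $F(g)=\mathbf E[f(x)\mid G=g]$. As $a=K\,\mathbf E[F(G)G]$,

$$\|F\|_2\le1,\qquad F_1(g)=\langle a,g\rangle/K. \tag{2}$$

**Claim 3.3.** *For every $\ell\ge1$ there is a random pair $(\rho,d)$ with $|\rho|\le1/2$, $|d|\le2\ell$, and $\mathbf E[d\rho^j]=\mathbb 1(j=1)$ for $0\le j\le\ell$.*

*Proof.* Bernstein's inequality gives $|p'(0)|\le2\ell\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $\ell$. By Hahn–Banach, the functional $p\mapsto p'(0)$ is integration against a signed measure on $[-1/2,1/2]$ of total variation at most $2\ell$. Sample $\rho$ from its normalized absolute value, and let $d$ be its sign at $\rho$ times its total variation. □

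The *pair statistic* of $Y_1,\dots,Y_m$ is the average of $\langle Y_i,Y_j\rangle$ over $i<j$.

**Claim 3.4.** *If $Y_i\in\mathbb R^k$ are i.i.d. with mean $\nu$ and $\mathbf EY_iY_i^\top\preceq\lambda^2I$, their pair statistic has mean $|\nu|^2$ and variance $O(\lambda^2|\nu|^2/m+\lambda^4k/m^2)$.*

*Proof.* Each term has second moment $\|\mathbf EY_1Y_1^\top\|_F^2\le\lambda^4k$. Terms sharing one index have covariance at most $\mathbf E\langle Y_1,\nu\rangle^2\le\lambda^2|\nu|^2$. Terms with disjoint indices are independent. □

**Algorithm 1** Estimator for the subgaussian part

**Parameters:** $k=\lceil C/\epsilon^2\rceil$, the least $\ell\ge2$ with $2K\ell2^{-\ell}\le1$, and $m=\lceil CK^2\ell^2/\epsilon^2\rceil$.

1. Sample an $n\times k$ standard Gaussian matrix $\Theta$.
2. Independently for $i=1,\dots,m$, sample $(\rho,d)$, a uniform $\omega\in\{\pm1\}^k$, and a standard Gaussian $Z$. Query at $\rho\,\Theta\omega/\sqrt k+\sqrt{1-\rho^2}\,Z$, and set $Y_i=Kd\,f(x)\,\omega$.
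3. Output the pair statistic of $Y_1,\dots,Y_m$.

### 3.1 Proof of Theorem 3.1

*Proof of Proposition 3.2.* By (2) and Claim 3.3, $\nu=\mathbf E[Y_i\mid\Theta]$ equals $\Theta^\top a/\sqrt k+e$, where

$$e=K\sum_{j>\ell}\mathbf E[d\rho^j]\;\mathbf E_\omega\big[F_j(\Theta\omega/\sqrt k)\,\omega\big].$$

For fixed $\omega,\omega'$, the vectors $\Theta\omega/\sqrt k$ and $\Theta\omega'/\sqrt k$ are standard Gaussians with correlation $r=\langle\omega,\omega'\rangle/k$. So for independent $\omega,\omega'$,

$$\mathbf E|e|^2=K^2\sum_{j>\ell}\mathbf E[d\rho^j]^2\,\|F_j\|_2^2\cdot k\,\mathbf E\,r^{j+1}\le k\,\mathbf E\,r^4\le3/k.$$

Also $|\Theta^\top a|^2/k$ has mean $|a|^2$ and variance $2|a|^4/k$. Hence $|\nu|^2$ is within $\epsilon/2$ of $|a|^2$ with probability $0.99$.

Each queried point has marginal law $\mu$, so $\mathbf E[f(x)^4\mid\Theta]\le100$ with probability $0.99$. For such $\Theta$, Cauchy–Schwarz and $\mathbf E\langle\omega,\theta\rangle^4\le3|\theta|^4$ give $\mathbf E[Y_iY_i^\top\mid\Theta]\preceq O(K^2\ell^2)I$. When both events hold, Claim 3.4 bounds the conditional variance of the output by $\epsilon^2/40$ for large $C$. Chebyshev's inequality completes the proof. □

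*Proof of Theorem 3.1.* Projecting onto $V$ preserves decomposability, so we may take $V=\mathbb R^n$. Let $H$ be spanned by the eigenvectors of $\mathbf EBB^\top$ with eigenvalue above $\epsilon^2$. Then $\dim H\le\beta^2/\epsilon^2$. By Claim 3.4 with $Y=f\,\Pi_HX$ and $\lambda=1$, $O(\beta/\epsilon^2)$ random samples estimate $|\Pi_H\hat f|^2$ within $\epsilon$ with probability $5/6$.

The vector $\Pi_{H^\perp}(B+R)$ is $2\epsilon$-small. Therefore $a=\mathbf E[f\,\Pi_{H^\perp}S]$ is within $2\epsilon$ of $\Pi_{H^\perp}\hat f$. Thus $|a|\le3$ and the two squared lengths differ by at most $8\epsilon$. Estimate $|a|^2$ by Proposition 3.2 and add the two estimates. □

### 3.2 Prediction

An *$\epsilon$-predictor* for $V$ receives $x\sim\mu$, queries $f$, and outputs $y$ with $\mathbf E|y-\langle\Pi_V\hat f,X(x)\rangle|\le\epsilon$, for every $f\colon\mathcal X\to[-1,1]$.

**Proposition 3.5.** *If $X$ is $(\sigma,\beta,\epsilon)$-decomposable with $\sigma,\beta\ge1$, every $V$ has an $O(\epsilon)$-predictor that makes $\mathrm{poly}(\sigma,\beta,1/\epsilon)$ queries.*

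*Proof.* Keep the notation of the last proof. A sample mean over $\lceil\beta^2/\epsilon^4\rceil$ examples learns $\Pi_H\hat f$ with root-mean-square error $\epsilon$. The rest of the prediction, $\langle\Pi_{H^\perp}\hat f,X\rangle$, is within $O(\epsilon)$ in $L_1$ of $\langle a,\Pi_{H^\perp}S\rangle$. By (2), applied to $\Pi_{H^\perp}S$, the latter equals $K^2\,\mathbf E[F_1(G)\mid x]$.

Sample $G$ given $x$, query at $\rho G+\sqrt{1-\rho^2}Z$, and multiply the answer by $K^2d$. The result is bounded by $2K^2\ell$. Its bias given $x$ has $L_2$ norm at most $2K^2\ell2^{-\ell}$. Take $\ell=O(\log(K/\epsilon))$ and average $O(K^4\ell^2/\epsilon^2)$ repetitions. □

## 4 Lower bounds

**Theorem 4.1.** *If $1\le\sigma\le\beta$ and $X$ is not $(\sigma,\beta,\epsilon)$-decomposable, then*

$$Q^{\rm na}_{c\epsilon^4}(X)\ge c\epsilon^{19}\min\Big\{\frac{\sigma^2}{\log n},\beta\Big\}\qquad\text{and}\qquad Q_{c\epsilon^4}(X)\ge\frac{c\epsilon^{10}\sigma}{\sqrt{\log n}}.$$

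Taking $\sigma^2=\beta=\kappa_\epsilon/2$ gives the lower bounds in (1), which are trivial when $\kappa_\epsilon<4$.

**Theorem 4.2.** *If $X$ is $\alpha$-balanced, then $Q_{c\alpha^2\epsilon^4}(X)\ge c\alpha^2\epsilon^5\,\kappa_\epsilon(X)^{1/3}$.*

**Corollary 4.3.** *Fix $\alpha>0$ and a family of $\alpha$-balanced distributions of arbitrary dimensions. The following are equivalent, with all bounds uniform over the family.*

1. *For every $\epsilon$, $Q_\epsilon(X)$ is bounded.*
2. *For every $\epsilon$ there is a $\sigma$ such that $X-\mathbf EX$ is a $\sigma$-subgaussian vector plus an $\epsilon$-small one.*
3. *For every $\epsilon$, all submodels have $\epsilon$-predictors with a bounded number of queries.*

*Proof.* Assume 1. By Theorem 4.2, $X$ is $(\sigma,\beta,\epsilon)$-decomposable with bounded $\sigma,\beta$. Let $B_1=B\,\mathbb 1(|B|\le\beta^2/\epsilon)$, so that $\mathbf E|B-B_1|\le\epsilon$. Then $S+B_1-\mathbf EB_1$ is $(\sigma+\beta^2/\epsilon)$-subgaussian, and the rest of $X-\mathbf EX$ is $4\epsilon$-small. This gives 2.

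Proposition 3.5 with $B=\mathbf EX$ shows that 2 implies 3. Finally $\mathbf W_V[f]=\mathbf E[f\langle\Pi_V\hat f,X\rangle]$. So under 3, the average of $f(x)y$ over $O(1/\epsilon^2)$ random points estimates it with expected error $O(\epsilon)$. □

For both theorems we may assume that $\mathcal X$ is finite and all its points have positive mass. To see this, let $X'$ be the conditional expectation of $X$ on a sufficiently fine finite partition. Then $X-X'$ is $\epsilon/2$-small, $\mathbf E|X'|\ge\mathbf E|X|/2$, and $\mathbf EX'X'^\top\preceq I$. Functions that are constant on cells have the same $\hat f$ under $X$ and $X'$. So a lower bound for $X'$ applies to $X$, at the cost of halving $\epsilon$ and $\alpha$.

### 4.1 A witness of small width

**Lemma 4.4.** *Suppose $1\le\sigma\le\beta$ and $X$ is not $(\sigma,\beta,\epsilon)$-decomposable. There are a positive semidefinite $\Sigma$ of trace one and a map $\psi\colon\mathcal X\to\mathbb R^n$ with $|\psi|\le1$ such that $\phi=\Sigma^{1/2}\psi$ satisfies*

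$$\mathbf E\langle\phi,X\rangle\ge\frac\epsilon2,\qquad\max_x|\phi(x)|\le\frac3{\epsilon\beta},\qquad w(\phi)\le\frac{20}{\epsilon^2\sigma}.$$

*Proof.* Consider all functions $\sigma\,\mathbf E[G\mid x]+B+R$, where the coupling of $x$ and $G$ is arbitrary, $\mathbf E|B|^2\le\beta^2$, and $R$ is $\epsilon$-small. They form a convex set. The first summand is $\sigma$-subgaussian by Jensen's inequality, so $X$ is not in the set.

Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the maps $x\mapsto f(x)\theta$ with $|f|\le1$ and $|\theta|=1$. Its dual norm is $\sup_{|\theta|=1}\mathbf E|\langle\theta,R\rangle|$. Separation gives $\phi$ with $\|\phi\|_*=1$ and

$$\mathbf E\langle\phi,X\rangle\ge\sigma\mathcal F+\beta\,(\mathbf E|\phi|^2)^{1/2}+\epsilon,\qquad\text{where }\ \mathcal F=\sup_{\text{couplings}}\mathbf E\langle\phi(x),G\rangle\ge0. \tag{3}$$

Write $\phi=\sum\lambda_if_i\theta_i$ as a convex combination and put $\Sigma=\sum\lambda_i\theta_i\theta_i^\top$. By Cauchy–Schwarz, $\langle\phi(x),v\rangle^2\le v^\top\Sigma v$ for all $v$. So $\phi=\Sigma^{1/2}\psi$ with $|\psi|\le1$. For every $\mathcal E\subseteq\mathcal X$,

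$$\mathbf E\big[|\langle\phi,X\rangle|\mathbb 1_{\mathcal E}\big]\le\mathbf E\big[|\Sigma^{1/2}X|\mathbb 1_{\mathcal E}\big]\le\sqrt{\mu(\mathcal E)}. \tag{4}$$

In particular the left side of (3) is at most one. Hence $\mathcal F\le1/\sigma$ and $\mathbf E|\phi|^2\le1/\beta^2$.

Kantorovich duality [24, Theorem 5.10] gives functions $u,v$ with $\langle\phi(x),g\rangle\le u(x)+v(g)$ and $\mathbf Eu+\mathbf Ev(G)=\mathcal F$. Shift them so that $\mathbf Ev(G)=0$. Averaging the inequality over $g$ shows that $u\ge0$. Let

$$\mathcal X'=\{x: u(x)\le8/(\epsilon^2\sigma)\ \text{ and }\ |\phi(x)|\le3/(\epsilon\beta)\}.$$

By Markov's inequality its complement has mass at most $\epsilon^2/4$. Set $\psi$ and $\phi$ to zero outside $\mathcal X'$. By (3) and (4), the correlation with $X$ remains at least $\epsilon/2$. Moreover $\mathbf E\max_{\mathcal X'}\langle\phi(x),G\rangle\le8/(\epsilon^2\sigma)$. For any $x_0\in\mathcal X'$, the symmetry of $G$ gives

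$$w(\phi)\le|\phi(x_0)|+2\,\mathbf E\max_{\mathcal X'}\langle\phi(x),G\rangle\le20/(\epsilon^2\sigma).\qquad□$$

### 4.2 From witnesses to hard instances

Let $\psi$ be any map from $\mathcal X$ to a Euclidean unit ball, and let $M=\mathbf E[X\psi^\top]$. Bessel's inequality gives $\|M\|_F\le1$. Let $\mathcal A_m$ be the set of matrices $A=L\Psi$ such that $\Psi$ has rows $\psi(x_1),\dots,\psi(x_m)$ for some points $x_i$, $L$ is $m\times m$, and $\|L\|,\|A\|\le1$. These matrices describe what $m$ queries see after whitening.

**Proposition 4.5.** *Let $T$ be symmetric with $\|T\|\le1$ and $\|MTM^\top\|_1\ge\gamma>0$. Suppose $q\ge1$ queries suffice to estimate every $\mathbf W_V$ within $c\gamma^2$, and let $m=\lceil Cq\log(2/\gamma)\rceil$. Then*

$$\sup_{A\in\mathcal A_m}\|ATA^\top\|\ge c\gamma^2/\sqrt m.$$

*If the queries are nonadaptive, then $\sup_{A\in\mathcal A_m}\|ATA^\top\|_F\ge c\gamma^2$.*

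Note that $\gamma\le1$. We may assume that $|\langle\psi(x),T\psi(x)\rangle|\le\gamma/4$ for all $x$, since otherwise a matrix $A$ with one nonzero row proves both assertions.

Let $V$ be the positive or the negative eigenspace of $MTM^\top$, chosen so that $|\mathrm{tr}(\Pi_VMTM^\top)|\ge\gamma/2$. Let $\tau$ be a small constant multiple of $\gamma$. For $t\in\{0,1\}$, sample $h\sim\mathcal N(0,I+tT)$ and independent standard normals $\xi(x)$, and define

$$z_t(x)=\sqrt\tau\,\langle\psi(x),h\rangle+\xi(x),\qquad f_t=\operatorname{sign}z_t.$$

**Claim 4.6.** $|\mathbf E\,\mathbf W_V[f_1]-\mathbf E\,\mathbf W_V[f_0]|\ge c_1\gamma^2$ *for an absolute constant $c_1>0$.*

*Proof.* Write $s(x)=\sqrt\tau\langle\psi(x),h\rangle$, a Gaussian of variance at most $2\tau$. Given $h$, the values $f_t(x)$ are independent with means $\bar f(x)=\sqrt{2/\pi}\,s(x)+O(|s(x)|^3)$. Therefore

$$\mathbf E\,\mathbf W_V[f_t]=\mathbf E\,\mathbf W_V[\bar f]+\sum_x\mu(x)^2|\Pi_VX(x)|^2\big(1-\mathbf E\bar f(x)^2\big).$$

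By Bessel's inequality, $\mathbf E_x[\bar fX]=\sqrt{2\tau/\pi}\,Mh+e$ with $\mathbf E|e|^2=O(\tau^3)$. Since $\mathbf E|Mh|^2\le2$,

$$\mathbf E\,\mathbf W_V[\bar f]=\tfrac{2\tau}\pi\,\mathrm{tr}\big(\Pi_VM(I+tT)M^\top\big)+O(\tau^2).$$

Likewise $\mathbf E\bar f(x)^2=\frac{2\tau}\pi\langle\psi(x),(I+tT)\psi(x)\rangle+O(\tau^2)$. The weights $\mu(x)^2|\Pi_VX(x)|^2$ sum to at most one, because $\mu(x)X(x)X(x)^\top\preceq I$. So the difference is at least $\frac{2\tau}\pi(\gamma/2-\gamma/4)-O(\tau^2)=\Omega(\gamma^2)$. □

*Proof of Proposition 4.5.* Take the median of $O(\log(2/\gamma))$ runs of the estimator for $V$ and clip it to $[0,1]$. For small enough $c$, its expected error is at most $c_1\gamma^2/4$ on every input. By Claim 4.6, for some fixing of its coins, its views of $f_0$ and $f_1$ are at statistical distance $\Omega(\gamma^2)$. The distance can only grow if we reveal $z_t(x)$ in place of its sign. We may assume that it makes exactly $m$ distinct queries. (If $|\mathcal X|<m$, use $|\mathcal X|$ queries and pad the matrices with zeros.)

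For queries $x_1,\dots,x_m$, let $JJ^\top=I+\tau\Psi\Psi^\top$ be the Cholesky factorization, with $J$ lower triangular. Put

$$A=\sqrt\tau J^{-1}\Psi\in\mathcal A_m,\qquad\Delta=ATA^\top,\qquad u=J^{-1}z,$$

where $z$ is the vector of answers. For fixed queries, $u\sim\mathcal N(0,I+t\Delta)$. Fact 2.3 now proves the nonadaptive assertion.

For adaptive queries, let $\eta=\sup_{\mathcal A_m}\|ATA^\top\|$. We may assume $\eta\le1/2$. By the chain rule, the density $p_t(z)$ of the answers is the Gaussian density for the query sequence that $z$ determines. So

$$\ln\frac{p_0(z)}{p_1(z)}=\tfrac12\ln\det(I+\Delta)+\tfrac12u^\top\big((I+\Delta)^{-1}-I\big)u\le\tfrac12(\mathrm{tr}\,\Delta-u^\top\Delta u)+\eta^2|u|^2.$$

Under $p_0$, each $u_i$ is standard normal given the earlier answers. Row $i$ of $A$ depends only on $x_1,\dots,x_i$, so $\Delta_{ij}$ for $j\le i$ is determined before $u_i$ is drawn. Hence $\mathrm{tr}\,\Delta-u^\top\Delta u$ has mean zero, and the relative entropy is at most $\eta^2m$. Pinsker's inequality gives $\eta\sqrt m=\Omega(\gamma^2)$. □

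### 4.3 Proof of Theorem 4.1

We may assume $\beta\ge C\epsilon^{-4}$, as otherwise both bounds are below one. Also $\beta<\sqrt n$, since otherwise $B=X$ is a decomposition. Thus $\log(n/\epsilon)=O(\log n)$.

Take the witness of Lemma 4.4, in coordinates where $\Sigma=\mathrm{diag}(p_1,\dots,p_n)$. Then $\mathbf E\langle\phi,X\rangle=\sum_i\sqrt{p_i}M_{ii}$. Flipping signs of coordinates of $\psi$ makes all $M_{ii}\ge0$ and preserves the conclusions of the lemma. We first group coordinates of comparable weight.

**Claim 4.7.** *There are disjoint blocks $I_j\subseteq[n]$, of sizes $k_j\ge64/\epsilon^2$, with the following property. Let $M_j$ be the principal submatrix of $M$ on $I_j$. Let $D$ be diagonal, with entries $k_j^{-1/2}$ on $I_j$ and zero outside the blocks. Then*

$$\sum_j\frac{(\mathrm{tr}\,M_j)^2}{k_j}\ge\frac{\epsilon^2}{32},\qquad\|D\|=O\Big(\frac1{\epsilon^3\beta}\Big),\qquad w(D\psi)=O\Big(\frac{\sqrt{\log n}}{\epsilon^3\sigma}\Big).$$

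*Proof.* Write $p(I)=\sum_{i\in I}p_i$. By Cauchy–Schwarz, a set $I$ contributes at most $\sqrt{p(I)}$ to $\mathbf E\langle\phi,X\rangle$, and also at most $\sqrt{|I|}\max|\phi|$. By the second bound, the coordinates with $p_i>p_*=576/(\epsilon^4\beta^2)$ contribute at most $\epsilon/8$. Discard them.

Split the rest into blocks $I_j=\{i:2^{-j-1}p_*<p_i\le2^{-j}p_*\}$ for $j\ge0$, and put $j_*=\lceil\log_2(256n/\epsilon^2)\rceil$. Discard the blocks with

- $k_j<\epsilon^2/(512p_*)$, or
- $j\ge j_*$, or
- $j<j_*$ and $p(I_j)<\epsilon^2/(256j_*)$.

Each rule removes weight at most $\epsilon^2/256$, so together they lose correlation at most $\epsilon/8$.

The surviving blocks have $k_j=\Omega(\epsilon^6\beta^2)$, which gives the bounds on $k_j$ and $\|D\|$. Within a block, $p_i$ is within a factor two of $p(I_j)/k_j$. So $D_{ii}^2\le512j_*p_i/\epsilon^2$, and Fact 2.2 gives the bound on $w(D\psi)$. Finally $\epsilon/4\le\sum_j\sqrt{2p(I_j)/k_j}\,\mathrm{tr}\,M_j$, and Cauchy–Schwarz gives the first bound. □

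Let $U$ be block diagonal, with independent Haar orthogonal blocks $U_j$ on the $I_j$ and zeros elsewhere. Put $T=(U+U^\top)/2$ and $\gamma=\epsilon^2/256$.

**Claim 4.8.** *$\|MTM^\top\|_1\ge\gamma$ with probability at least $\gamma$.*

*Proof.* The entries of $U_j$ are centered and uncorrelated, with variance $1/k_j$. Expanding the trace,

$$\mathbf E\,\mathrm{tr}(TMTM^\top)=\sum_j\frac{(\mathrm{tr}\,M_j)^2+\mathrm{tr}(M_j^2)}{2k_j}\ge\frac{\epsilon^2}{64}-\frac{\|M\|_F^2}{2\min k_j}\ge2\gamma.$$

The claim follows because $\mathrm{tr}(TMTM^\top)\le\|MTM^\top\|_1\le1$. □

Write $\|\cdot\|_{(r)}$ for the Euclidean length of the $r$ largest singular values. On $m\times m$ matrices, $r=1$ gives the operator norm and $r=m$ the Frobenius norm.

**Claim 4.9.** *For $1\le r\le m$,* $\ \mathbf E\sup_{A\in\mathcal A_m}\|ATA^\top\|_{(r)}=O\big(\sqrt m\,w(D\psi)+\sqrt{mr}\,\|D\|\big)$.

*Proof.* The set $\mathcal A_m$ is closed under left multiplication by orthogonal matrices. So the supremum equals $\sup_{A,\Lambda}\langle U,A^\top\Lambda A\rangle$, where $\Lambda$ ranges over diagonal matrices supported on the first $r$ entries with $\|\Lambda\|_F\le1$.

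We replace $U$ by a Gaussian matrix, following Marcus and Pisier [17]. Realize $U_j$ as the polar factor of a $k_j\times k_j$ standard Gaussian matrix $N_j$. By rotation invariance $\mathbf E[N_j\mid U_j]=b_jU_j$, where

$$k_jb_j=\mathbf E\|N_j\|_1\ge(\mathbf E\|N_j\|_F)^2/\mathbf E\|N_j\|=\Omega(k_j^{3/2}).$$

By Jensen's inequality it suffices to bound the expected supremum with $U$ replaced by the matrix $\tilde U$ with blocks $N_j/b_j$.

For any matrix $Y$, the standard deviation of $\langle\tilde U,Y\rangle$ is $O(\min\{\|YD\|_F,\|DY\|_F\})$. With $Z=\Lambda A-\Lambda'A'$ we have the identity

$$A^\top\Lambda A-A'^\top\Lambda'A'=A^\top Z+Z^\top A'+A^\top(\Lambda'-\Lambda)A'.$$

Since $\|A\|,\|A'\|\le1$, the increments of the process are $O(\|ZD\|_F+\|D\|\,\|\Lambda-\Lambda'\|_F)$. By Sudakov–Fernique, its expected supremum is at most a constant times

$$\mathbf E\sup_{A,\Lambda}\langle N,\Lambda AD\rangle+\sqrt r\,\|D\|,$$

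where $N$ is $m\times n$, with $r$ standard Gaussian rows followed by zero rows. For $A=L\Psi$ we have $\|\Lambda L\|_F\le1$, so

$$\langle N,\Lambda AD\rangle=\langle ND\Psi^\top,\Lambda L\rangle\le\|ND\Psi^\top\|_F\le\sqrt m\max_x|ND\psi(x)|.$$

Chevet's inequality completes the proof. □

*Proof of Theorem 4.1.* Suppose $q$ queries suffice for accuracy $c\gamma^2$, and let $m=O(q\log(1/\epsilon))$ be as in Proposition 4.5. Take $r=m$ if the queries are nonadaptive, and $r=1$ otherwise. By Claims 4.7–4.9 and Markov's inequality, some $T$ satisfies both $\|MTM^\top\|_1\ge\gamma$ and

$$\sup_{A\in\mathcal A_m}\|ATA^\top\|_{(r)}=O\bigg(\epsilon^{-5}\Big(\frac{\sqrt{m\log n}}\sigma+\frac{\sqrt{mr}}\beta\Big)\bigg).$$

In the nonadaptive case, Proposition 4.5 bounds the left side below by $\Omega(\epsilon^4)$. This gives $m=\Omega(\epsilon^{18}\min\{\sigma^2/\log n,\beta\})$. In the adaptive case the lower bound is $\Omega(\epsilon^4/\sqrt m)$. As $\beta\ge\sigma$, this gives $m=\Omega(\epsilon^9\sigma/\sqrt{\log n})$. □

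### 4.4 Proof of Theorem 4.2

The factor $\log n$ came from the number of blocks. For balanced features we avoid blocks by using $X$ itself as a source of random directions.

We may assume $\kappa=\kappa_\epsilon(X)\ge C/(\alpha\epsilon^2)$, as otherwise the bound is trivial. Then also $\sqrt n\ge C/(\alpha\epsilon^2)$. Apply Lemma 4.4 with $\sigma^2=\beta=\kappa/2$.

Let $g$ be uniform on the sphere of radius $\sqrt n$. Comparison with $G$ gives $\mathbf E\max_x|\langle\phi(x),g\rangle|\le2w(\phi)$, and $\mathbf E|Yg|^4\le3\|Y\|_F^4$ for every matrix $Y$. Call $g$ *good* if

$$|\Sigma^{1/2}g|\le10/\epsilon\qquad\text{and}\qquad\max_x|\langle\phi(x),g\rangle|\le200\,w(\phi)/\epsilon^2.$$

By Markov's inequality $g$ is bad with probability at most $\epsilon^2/50$. Let $\chi(g)=(\epsilon/10)\Sigma^{1/2}g$ for good $g$, and $\chi(g)=0$ otherwise. We have $\mathbf E\langle M^\top g,\Sigma^{1/2}g\rangle=\mathbf E\langle\phi,X\rangle\ge\epsilon/2$. By Hölder's inequality the bad $g$ contribute at most $\sqrt{3/50}\,\epsilon\le\epsilon/4$. Hence

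$$\mathbf E\langle g,M\chi(g)\rangle\ge\epsilon^2/40. \tag{5}$$

Let $e(x)=X(x)/|X(x)|$, or any unit vector if $X(x)=0$. For a Haar orthogonal $n\times n$ matrix $U$, define $\psi'(x)=\chi(\sqrt n\,Ue(x))$ and $M'=\mathbf E_x[X\psi'^\top]$. Then

$$\langle U,MM'^\top+M'M^\top\rangle=\mathbf E_x\langle UX,M\psi'\rangle+\mathbf E_x\langle U^\top X,M\psi'\rangle.$$

Average over $U$. By (5) and balance, the first term has mean at least $\alpha\epsilon^2/40$. For the second, $\mathbf E[U\mid Ue]=(Ue)e^\top$ gives $\mathbf E[U^\top X\mid Ue]=\langle Ue,e\rangle X$. Its mean is therefore at most $n^{-1/2}\,\mathbf E|M^\top X|\le n^{-1/2}$ in absolute value. So some $U$ has $\|MM'^\top+M'M^\top\|_1\ge\alpha\epsilon^2/80$.

Apply Proposition 4.5 to the map $(\psi,\psi')/\sqrt2$, with the matrix $T$ that swaps the two halves and $\gamma=\alpha\epsilon^2/160$. By the definition of $\chi$, all entries of $\Psi T\Psi^\top$ are at most $20w(\phi)/\epsilon=O(1/(\epsilon^3\sigma))$ in absolute value. Thus $\|ATA^\top\|=O(m/(\epsilon^3\sigma))$ on $\mathcal A_m$. The proposition gives $m^{3/2}=\Omega(\alpha^2\epsilon^7\sqrt\kappa)$ with $m=O(q\log(1/(\alpha\epsilon)))$, and the theorem follows. □

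## 5 Examples

### 5.1 The entries of Table 1

Taking $B=X$ always gives $\kappa_\epsilon=O(\sqrt n)$. The subgaussian entry is immediate. The other upper bounds are as follows.

*Independent features.* Truncate each coordinate at $t=O(1/\epsilon)$ and recenter. The truncated vector is $t$-subgaussian. The remainder has independent centered coordinates of variance $O(1/t^2)$, so it is $\epsilon$-small. The normalized $p$-biased cube is $p^{-1/2}$-subgaussian by Hoeffding's lemma.

*$k$-wise independent bits.* Split the coordinates into $\lceil n/k\rceil$ groups of size at most $k$. Hölder's inequality shows that $X$ is $\lceil n/k\rceil^{1/2}$-subgaussian.

*Log-concave features.* The Kannan–Lovász–Simonovits conjecture, now a theorem [7], states that $\mathbf{Var}\,h(X)\le C\,\mathbf E|\nabla h(X)|^2$ for centered isotropic log-concave $X$ and smooth $h$. We combine it with a standard heat-flow estimate (compare [15]). Let $Y=X+\sigma G$ with $G$ independent of $X$, and $R=\mathbf E[\mathbf E[X|Y]\,|X]$. Then $X-R=\sigma\,\mathbf E[\mathbf E[G|Y]\,|X]$ is $\sigma$-subgaussian.

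For $h(x)=\mathbf E\,g(x+\sigma G)$, integration by parts gives $|\nabla h(x)|^2\le\sigma^{-2}\mathbf E\,g(x+\sigma G)^2$. So $\mathbf{Var}\,h(X)\le C\sigma^{-2}\mathbf E\,g(Y)^2$, first for bounded $g$ and then by approximation. Taking $g(Y)=\mathbf E[\langle\theta,X\rangle|Y]$ shows that $R$ is $O(1/\sigma)$-small.

The lower bounds all come from entropy.

**Claim 5.1.** *Let $X$ be isotropic with $\mathbf E|X|^4\le2n^2$, and let $\mu$ be discrete with entropy $\mathsf H$ nats. Then $X$ is not $(\frac18\sqrt{n/\mathsf H},\frac18\sqrt n,\frac14)$-decomposable. Hence $\kappa_{1/4}=\Omega(\min\{n/\mathsf H,\sqrt n\})$.*

*Proof.* In a $(\sigma,\beta,\epsilon)$-decomposition, the Chernoff bound in direction $S(x)$ gives $\mu(x)\le e^{-|S(x)|^2/2\sigma^2}$. So $\mathbf E|S|\le\sigma\sqrt{2\mathsf H}$. Also $\mathbf E|B|\le\beta$ and $\mathbf E|R|=\sqrt{\pi/2}\,\mathbf E|\langle G,R\rangle|\le\epsilon\sqrt{\pi n/2}$. For the stated parameters these sum to less than $\sqrt{n/2}$. But Hölder's inequality gives $\mathbf E|X|\ge\sqrt{n/2}$. □

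The $p$-biased cube has $\mathsf H\le np\ln(e/p)$ and $\mathbf E|X|^4\le n^2+n/p$. There are $k$-wise independent distributions on $n^{O(k)}$ points [2]. This completes the table.

### 5.2 The power of adaptivity

For pairwise independent bits on polynomially many points, Claim 5.1 and Theorem 4.1 give an adaptive lower bound of $\Omega(\sqrt n/\log n)$. So the adaptive complexity can be as large as $\tilde\Omega(\kappa)$. The next result shows that it can also be as small as $\tilde O(\sqrt\kappa)$. The algorithm uses one round of answers to choose importance weights for a second. Amidi [3] uses two rounds in this way to save a factor $\sqrt{\log N}$ in simulating a quantum query to $N$ bits.

**Proposition 5.2.** *There is an isotropic distribution on $\mathbb R^n$ with $\kappa_{1/4}=\Omega(\sqrt n/\log n)$ and $Q_\epsilon=O(n^{1/4}\log^2n/\epsilon)$ for all $\epsilon\ge Cn^{-1/4}$.*

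*Proof.* Let $k=\lceil\sqrt n\rceil$. By Tchakaloff's theorem [6], some $\mu$ on $n^{O(k)}$ points has the same moments as $G$ up to degree $4k$. Take $X(x)=x$. Claim 5.1 gives the bound on $\kappa_{1/4}$.

*Importance weights.* Let $e_\theta(x)=\exp(\langle\theta,x\rangle-|\theta|^2/2)$, and let $t_\theta$ be its Hermite expansion truncated at degree $k$. We claim that

$$\mathbf E_\mu|t_\theta|\le5\qquad\text{if }|\theta|^2\le k/40. \tag{6}$$

In Gaussian norms, hypercontractivity [21] gives $\|e_\theta-t_\theta\|_4\le\sum_{j>k}(\sqrt3|\theta|)^j/\sqrt{j!}\le2^{-k}$. The polynomial $P=e^{-|\theta|^2/4}t_{\theta/2}^2$ is nonnegative and has mean at most one. Since $e_\theta=e^{-|\theta|^2/4}e_{\theta/2}^2$ and $\|e_{\theta/2}\|_4=e^{3|\theta|^2/8}$, Cauchy–Schwarz gives $\|t_\theta-P\|_2\le4$. This norm and the mean of $P$ are the same under $\mu$, which proves (6).

*Algorithm.* Put $m=\lceil n^{1/4}/\epsilon\rceil\le\sqrt n$, $\ell=\lceil\log_2n\rceil$, and $\tau^2=c_2m/\sqrt n$ for a small constant $c_2$. From $m$ random samples form $v=\frac1m\sum f(x_i)\Pi_Vx_i$ and $\theta=\tau v$. Since $\mathbf E|\theta|^2\le2c_2\sqrt n$, the condition in (6) holds with probability $0.99$. If it fails, abort.

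With $(\rho,d)$ from Claim 3.3, let $u=\tau^{-1}\mathbf E_{\rho,d}[d\,t_{\rho\theta}]$. By (6), $\mathbf E_\mu|u|\le10\ell/\tau$. Sampling in proportion to $|u|\mu$ estimates $\mathbf E_\mu[fu]$ within $\epsilon/3$ with probability $0.99$, using $O(\ell^2/(\tau\epsilon)^2)=O(n^{1/4}\log^2n/\epsilon)$ queries. Output this estimate.

*Correctness.* By moment matching and Bessel's inequality, there are tensors $\Phi_j$ of Frobenius norm at most one such that

$$\mathbf E_\mu[fu]=\langle\hat f,v\rangle+\tau^{-1}\sum_{\ell<j\le k}\mathbf E[d\rho^j]\,\frac{\langle\Phi_j,\theta^{\otimes j}\rangle}{\sqrt{j!}}. \tag{7}$$

The first term has mean $\mathbf W_V[f]$ and variance at most $1/m\le\epsilon^2/C$.

For even $p\le2k$ and fixed $y$, symmetrization, $|f|\le1$, and moment matching give $\|\langle v-\mathbf Ev,y\rangle\|_p\le2m^{-1/2}\|\langle G,y\rangle\|_p$. Let $v',\theta',G'$ be independent copies. Applying this bound to $v$ and to $v'$, and using $\|\langle G,G'\rangle\|_p\le p\sqrt n$,

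$$\|\langle v,v'\rangle\|_p\le1+4\sqrt{p/m}+4p\sqrt n/m\le9p\sqrt n/m.$$

Therefore, for $j\le k$ and small $c_2$,

$$\mathbf E\langle\Phi_j,\theta^{\otimes j}\rangle^2\le\|\mathbf E\,\theta^{\otimes2j}\|_F=\|\langle\theta,\theta'\rangle\|_{2j}^j\le(18c_2j)^j\le j!.$$

So the second term of (7) has $L_2$ norm at most $2\ell2^{-\ell}/\tau=O(n^{-1/2})$. Chebyshev's inequality completes the proof. □
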